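\documentclass[10pt,conference,onecolumn,leqno]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newcommand{\TSI}{\widetilde{SI}}
\newcommand{\TUI}{\widetilde{UI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Unique information and superadditivity:\\
Limits of a multivariate information decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rauh, Bertschinger, Olbrich and Jost~\cite{RBOJ} showed that the identity axiom
excludes a non-negative decomposition on the partial information lattice. They
asked whether their unique information $\TUI$ is at least \emph{superadditive} in
the sources. We show that it is not, and that the obstruction is general. Consider
any relabeling-invariant splitting of the mutual information into a non-negative
unique part and a non-negative symmetric shared part. Superadditivity fails if the
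unique information is monotone in the target. It also fails if the identity axiom
holds and the unique information of a source is monotone in that source. In either
case, at most $2^n-1+\binom n2$ terms of the partial information lattice of $n$
sources can be non-negative for all distributions, and an extension of $\TUI$
attains this number. If the unique information satisfies the identity axiom, is
monotone in both sources and vanishes when they agree, then the best constant in
the superadditivity inequality for $k$ sources is the trivial one, namely~$k$.
\end{abstract}

\section{Introduction}

Let $X$ be a random variable that we want to know, the \emph{target}, and let $Y$
and $Z$ be two \emph{sources} that we can observe. An information decomposition
splits the mutual information of $X$ and $Y$ into a part that $Y$ shares with $Z$
and a part that is unique to~$Y$:
\begin{equation}\label{eq:dec}
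  MI(X:Y)=SI(X:Y;Z)+UI(X:Y\setminus Z).
\end{equation}
Bertschinger \emph{et al.}~\cite{BROJA} proposed
$\TUI(X:Y\setminus Z)=\min_Q MI_Q(X:Y|Z)$, where $Q$ ranges over the distributions
with the given marginals on $(X,Y)$ and on $(X,Z)$. The corresponding shared
information $\TSI$ obeys the \emph{identity axiom} $SI((Y,Z):Y;Z)=MI(Y:Z)$
of~\cite{HSP}.

Rauh \emph{et al.}~\cite{RBOJ} studied what remains of this picture when there are
more sources. On the positive side, they proved \cite[Lemma~3]{RBOJ} that $\TUI$
satisfies
\begin{align}
  UI(X:Y\setminus(Z,Z'))&\le UI(X:Y\setminus Z),\tag{M1}\\
  UI(X:(Y,Y')\setminus Z)&\ge UI(X:Y\setminus Z),\tag{M2}\\
  UI((X,X'):Y\setminus Z)&\ge UI(X:Y\setminus Z).\tag{M3}
\end{align}
On the negative side, they proved \cite[Theorem~2]{RBOJ} that the identity axiom
forces a negative term in the partial information (PI) lattice of Williams and
Beer~\cite{WB}. Their paper ends by asking for a proof or disproof, for $\TUI$, of
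\begin{equation}
  UI(X:Y\setminus(Z,W))+UI(X:Z\setminus(Y,W))\le UI(X:(Y,Z)\setminus W).\tag{S}
\end{equation}
We call (S) \emph{superadditivity}. It says that what only $Y$ knows and what only
$Z$ knows are separate parts of what the pair knows and $W$ does not. The
inequality holds in any non-negative decomposition on the PI lattice, but it
mentions neither a lattice nor a trivariate redundancy. One would expect it of a
multivariate decomposition of any shape.

The negative result of~\cite{RBOJ}, which builds on~\cite{BROJ}, has been refined
several times. The identity axiom is needed only for independent sources, and the
other assumptions can be weakened or reformulated~\cite{Rauh,Kol,MMWG}. Further
obstructions come from chain rules~\cite{MMWG,Gut} and from the shape of the
lattice~\cite{LCR}; see~\cite{Liardi} for a survey. Most of these arguments rest on
two bits and their XOR, with sources that are functions of the target. For such
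sources the choice $UI=H(Y|Z)$ satisfies both the identity axiom and~(S), so these
examples cannot decide the question. We know of no answer in the literature.

For $\TUI$ itself there is a small counterexample. Let $X$ consist of six
independent uniform bits $a_t,b_t,c_t$, $t\in\{0,1\}$, let $T$ be a further such
bit, and put
\begin{equation*}
  Y=(T,a_T,c_T),\qquad Z=(T,b_T,c_T),\qquad W=(1-T,a_{1-T},b_{1-T}).
\end{equation*}
The joint distribution of $X$ and $W$ is that of $X$ and $(T,a_T,b_T)$, so the right
side of (S) is at most one bit. The source $Y$ has one bit of information about
$(a_0\oplus c_0,a_1\oplus c_1)$, and $(Z,W)$ has none. By (M3), the first term on
the left is at least one bit, and by symmetry so is the second.

One might blame the minimization in the definition of $\TUI$, which ignores the
actual coupling of the sources, and look for a better measure. The purpose of this
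paper is to show that this does not help. Section~\ref{sec:measures} fixes the
assumptions, and Section~\ref{sec:example} contains the main construction. In
Section~\ref{sec:super} we prove that (S) contradicts (M3), and that it also
contradicts the identity axiom together with~(M2). We do not assume continuity,
additivity, or that $UI$ depends only on the two marginals. For measures that
satisfy (M1), (M2) and the identity axiom and vanish on equal sources, we show that
the version of (S) with $k$ summands fails by the largest possible factor.
Section~\ref{sec:lattice} returns to the PI lattice. Under (M3), or under (M2) and
the identity axiom, we determine exactly which of its terms can be non-negative for
all distributions.

\section{Measures of unique information}
\label{sec:measures}

Random variables have finite state spaces, except within the proof of
Lemma~\ref{lem:example}. By a \emph{measure} we mean a pair of non-negative
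functions $SI$, $UI$ of the joint distribution of $(X,Y,Z)$ that
satisfy~\eqref{eq:dec}, where $SI$ is symmetric in $Y$ and $Z$ and does not change
when the support of one of the three variables is relabeled. This invariance is
also used in~\cite{RBOJ}; see~\cite{MMWG}. We make no assumption on the sign of the
complementary information.

When the target is fixed, we write $AB$ for the pair $(A,B)$ and put
\begin{equation*}
  h(A)=MI(X:A),\qquad u(A,B)=UI(X:A\setminus B).
\end{equation*}
The symmetry of $SI$ then reads
\begin{equation}\label{eq:cons}
  u(A,B)+h(B)=u(B,A)+h(A).
\end{equation}

The \emph{independent identity axiom}~\cite{Ince} is the identity axiom restricted
to independent sources. We use the following variant of it, which is close to the
secret sharing property of~\cite{Rauh}.
\begin{itemize}
\item[(P)] If $U,U'$ are independent and uniformly distributed, and if each of the
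variables $N,N'$ is independent of $(U,U')$, then
$SI((U,U'):(U,N);(U',N'))=0$. \hfill\emph{(padded identity)}
\end{itemize}
The pair $(N,N')$ may carry information about the target. Thus (P) allows such
padding to create synergy, but not shared information.

\begin{lemma}\label{lem:P}
A measure satisfies \textup{(P)} in each of the following cases:
\begin{enumerate}
\item It satisfies \textup{(M2)} and the independent identity axiom.
\item It satisfies \textup{(M3)}.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $X=(U,U')$. In case 1), the symmetric expression~\eqref{eq:cons} increases with
$A$, and hence also with~$B$. It equals $h(A)+h(B)-SI(X:A;B)$. Padding does not
change~$h$, and so $SI(X:UN;U'N')\le SI(X:U;U')=0$.

In case 2), note that $SI(U:UN;U'N')\le MI(U:U'N')=0$. Therefore
$u(UN,U'N')\ge UI(U:UN\setminus U'N')=H(U)=h(UN)$.
\end{IEEEproof}

In particular, $\TSI$ satisfies (P). So does the measure of~\cite{HSP}, which
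satisfies the identity axiom and sees each source only through the distribution of
its posteriors.

\begin{lemma}\label{lem:lip}
If a measure satisfies \textup{(M1)} and \textup{(M2)}, then
\begin{equation}\label{eq:four}
\begin{split}
  0&\le u(AA',B)-u(A',B)\le MI(X:A|A'),\\
  0&\le u(A,B)-u(A,BB')\le MI(X:B'|B).
\end{split}
\end{equation}
Consequently,
\begin{equation}\label{eq:lip}
  u(A,B)\le u(A',B')+MI(X:A|A')+MI(X:B'|B).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The lower bounds in~\eqref{eq:four} are (M2) and (M1). By~\eqref{eq:cons}, the two
differences are equal to
\begin{equation*}
  MI(X:A|A')+u(B,AA')-u(B,A')\quad\text{and}\quad MI(X:B'|B)+u(B,A)-u(BB',A),
\end{equation*}
so the upper bounds follow from (M1) and (M2). To obtain~\eqref{eq:lip},
apply~\eqref{eq:four} along the sequence of pairs $(A,B)$, $(AA',B)$, $(A',B)$,
$(A',BB')$, $(A',B')$.
\end{IEEEproof}

\section{Measuring a vector and its contrasts}
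\label{sec:example}

Inequality~\eqref{eq:lip} lets us estimate $u$ at one pair of sources by moving to
another pair where its value is known. We now construct a system in which such moves
give almost matching upper and lower bounds. The statement involves only Shannon
quantities. Given $Y_1,\dots,Y_k,W$, we write
\begin{equation*}
  Z_i=\bigl((Y_j)_{j\ne i},W\bigr).
\end{equation*}

\begin{lemma}\label{lem:example}
Let $k\ge2$ and $0<\varepsilon<1$. There are $\delta>0$, a target $X$ and sources
$Y_1,\dots,Y_k,W$, conditionally independent given $X$, with the following
properties.
\begin{enumerate}
\item There are variables $V_0,\dots,V_m$ with $V_0=(Y_1,\dots,Y_k)$ and $V_m=W$
such that
\begin{equation}\label{eq:chain}
  \sum_{j=0}^{m-1}MI(X:V_j|V_{j+1})\le\delta .
\end{equation}
\item For each $i$, the target is a relabeling of a pair $(U_i,U_i')$ of independent
uniformly distributed variables such that
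\begin{equation}\label{eq:gap}
  MI(U_i:Y_i)-MI(X:Z_i|U_i')\ge(1-\varepsilon)\delta .
\end{equation}
\end{enumerate}
\end{lemma}

The idea is as follows. The $Y_i$ are weak measurements of the coordinates of a
vector whose average varies very little, and $W$ is a weak measurement of the
deviations from this average. The $Y_i$ together have an advantage over $W$ only in
the direction of the average. Close to this direction there are $k$ directions, each
of which is visible to only one of the $Y_i$, and in each of them almost the entire
advantage appears. The proof borrows two classical devices: the approximation of a
measure preserving map by a permutation~\cite{Lax}, and the rotation of one Gaussian
vector into another, as in the argument of Maurey and Pisier~\cite{Pisier}.

\begin{IEEEproof}
We use natural logarithms. The construction has parameters $0<\eta<1$ and $s>0$ and
integers $M,m\ge2$. The sources will first be real-valued and are quantized at the
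end.

\emph{The directions.} Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, let
$v=(1,\dots,1)/\sqrt k$, and let $\Pi$ be the orthogonal projection onto $v^\perp$.
Put
\begin{equation*}
  \Lambda=\Pi+\eta vv^\top,\qquad
  \rho=\frac{k\eta^2}{1+(k-1)\eta^2},\qquad
  p_i=\sqrt\rho\,\Lambda^{-1}e_i .
\end{equation*}
Since $|\Lambda^{-1}e_i|^2=1-1/k+1/(k\eta^2)=1/\rho$, the $p_i$ are unit vectors.
Moreover,
\begin{equation}\label{eq:p}
  \Lambda p_i=\sqrt\rho\,e_i,\qquad |\Pi p_i|^2=\rho\,(1-1/k).
\end{equation}

\emph{The target.} Divide $\R$ into $M$ intervals of equal standard normal
probability, and let $\gamma(a)$ be the conditional mean on the $a$th interval. Let
$X$ be uniform on $\{1,\dots,M\}^k$, and let $\xi=\gamma(X)\in\R^k$, where $\gamma$
is applied to each coordinate. The coordinates of $\xi$ are independent and
centered. By Jensen's inequality,
\begin{equation}\label{eq:subg}
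  \E\xi_1^2\le1,\qquad \E e^{t\xi_1}\le e^{t^2/2}\quad\text{for all }t\in\R .
\end{equation}
In what follows, $o(1)$ refers to $M\to\infty$ with the other parameters fixed. By
construction, $\xi$ can be coupled with a standard normal vector at mean square
distance~$o(1)$.

Let $O_i$ be an orthogonal matrix with first row $p_i^\top$. The standard normal
distribution is invariant under $O_i$, so the distributions of $O_i\xi$ and $\xi$
have a coupling with mean square distance~$o(1)$. Both are uniform on $M^k$ points.
By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of
permutation matrices, so some optimal coupling is a bijection. Hence there is a
permutation $\sigma_i$ of $\{1,\dots,M\}^k$ with
$\E|\gamma(\sigma_iX)-O_i\xi|^2=o(1)$.

Let $U_i$ be the first coordinate of $\sigma_iX$, and let $U_i'$ consist of the
others. These two variables are exactly independent and uniform, and $X$ is a
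relabeling of the pair. Multiplying by $O_i^\top$, we obtain
\begin{equation}\label{eq:split}
  \xi=\gamma(U_i)\,p_i+\phi_i(U_i')+R_i,\qquad \E|R_i|^2=o(1),
\end{equation}
for some function $\phi_i$.

\emph{The sources.} Let $N,N'$ be standard normal vectors in $\R^k$, independent of
each other and of~$X$, and put
\begin{equation*}
  (Y_1,\dots,Y_k)=\sqrt s\,\Lambda\xi+N,\qquad W=\Pi(\sqrt s\,\xi+N').
\end{equation*}
These $k+1$ sources are conditionally independent given~$X$. We use the following
standard bound. If $N''$ is standard normal in a Euclidean space and independent of
$(X,C)$, then for any functions $f,\phi$ with values in that space
\begin{equation}\label{eq:gauss}
  MI(X:f(X)+N''\,|\,C)\le\tfrac12\,\E|f(X)-\phi(C)|^2 .
\end{equation}
Indeed, the left side is the mean divergence of the law of $f(X)+N''$ given $(X,C)$
from its law given~$C$. It can only increase if the latter is replaced by the normal
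law with mean $\phi(C)$ and unit covariance.

\emph{Property 1).} Let $\theta=\pi/(2m-2)$ and $V_0=(Y_1,\dots,Y_k)$, and put
\begin{equation*}
  V_{j+1}=\Pi\bigl(\sqrt s\,\xi+N\cos j\theta+N'\sin j\theta\bigr),
  \qquad 0\le j\le m-1 .
\end{equation*}
Then $V_1=\Pi V_0$ and $V_m=W$. Given $V_1$, observing $V_0$ is the same as observing
$v^\top V_0=\sqrt s\,\eta\,v^\top\xi+v^\top N$, and $v^\top N$ is independent of
$(X,V_1)$. By~\eqref{eq:gauss}, $MI(X:V_0|V_1)\le s\eta^2/2$. For $1\le j\le m-1$,
\begin{equation*}
  \frac{V_j-V_{j+1}\cos\theta}{\sin\theta}
  =\sqrt s\,\tan(\theta/2)\,\Pi\xi+\Pi(N\sin j\theta-N'\cos j\theta).
\end{equation*}
The last term is standard normal in $v^\perp$ and independent of $(X,V_{j+1})$.
Hence~\eqref{eq:gauss} gives
\begin{equation}\label{eq:upper}
  \sum_{j=0}^{m-1}MI(X:V_j|V_{j+1})
  \le\frac{s\eta^2}{2}+\frac{s(k-1)(m-1)}{2}\tan^2\frac{\pi}{4(m-1)},
\end{equation}
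and the second summand tends to zero as $m\to\infty$.

\emph{Property 2).} The source $Z_i$ is a linear function of $\xi$ plus standard
normal noise in $\R^{k-1}\times v^\perp$. By~\eqref{eq:p}, this linear function maps
$p_i$ to $(0,\sqrt s\,\Pi p_i)$. We insert~\eqref{eq:split} and
apply~\eqref{eq:gauss} with $C=U_i'$, subtracting the image of $\phi_i(U_i')$. This
gives
\begin{equation*}
  MI(X:Z_i|U_i')\le\frac{s\rho}{2}\Bigl(1-\frac1k\Bigr)+o(1).
\end{equation*}
Next, $\E Y_i^2\le1+s$, and \eqref{eq:p} and~\eqref{eq:split} imply
$\E[\gamma(U_i)Y_i]=\sqrt{s\rho}+o(1)$. Put $\psi(a,y)=t\gamma(a)y-t^2y^2/2$ with
$t=\sqrt{s\rho}/(1+s)$. By~\eqref{eq:subg}, $\E e^{\psi(U_i,y)}\le1$ for every
fixed~$y$. We apply the variational inequality
$D(P\|Q)\ge\E_P\psi-\log\E_Qe^\psi$ to the posterior and the prior of $U_i$ and
average over~$y$. Thus
\begin{equation*}
  MI(U_i:Y_i)\ge\E\psi(U_i,Y_i)\ge\frac{s\rho}{2(1+s)}-o(1).
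\end{equation*}
Since $1/(1+s)\ge1-s$, the left side of~\eqref{eq:gap} is at least
\begin{equation}\label{eq:lower}
  \frac{s\rho}{2}\Bigl(\frac1k-s\Bigr)-o(1)
  =\frac{s\eta^2}{2}\cdot\frac{1-ks}{1+(k-1)\eta^2}-o(1).
\end{equation}

\emph{Choice of the parameters.} Choose $s$ and $\eta$ so small that the last
fraction in~\eqref{eq:lower} exceeds $1-\varepsilon$, and choose $\delta$ slightly
larger than $s\eta^2/2$. For large $m$ and $M$, the bounds \eqref{eq:upper}
and~\eqref{eq:lower} give \eqref{eq:chain} and~\eqref{eq:gap} with strict
inequality.

Finally, take an increasing sequence of finite partitions of $\R$ that generates the
Borel sets, and replace every real coordinate of $Y_i$, $W$ and $V_j$ by its cell in
one of these partitions. This preserves the conditional independence and the
relations $V_0=(Y_1,\dots,Y_k)$ and $V_m=W$. The left sides of \eqref{eq:chain}
and~\eqref{eq:gap} are finite linear combinations of conditional entropies of the
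finite variables $X$ and~$U_i$. By martingale convergence they tend to their
unquantized values, so both inequalities hold for a sufficiently fine partition.
\end{IEEEproof}

\section{Superadditivity and the identity axiom}
\label{sec:super}

\subsection{Measures that are monotone in the sources}

\begin{thm}\label{thm:factor}
Consider a measure that satisfies \textup{(M1)}, \textup{(M2)}, the independent
identity axiom and $UI(X:W\setminus W)=0$. For every $k\ge2$, the smallest constant
$c$ such that
\begin{equation*}
  \sum_{i=1}^kUI\bigl(X:Y_i\setminus((Y_j)_{j\ne i},W)\bigr)
  \le c\cdot UI\bigl(X:(Y_1,\dots,Y_k)\setminus W\bigr)
\end{equation*}
holds for all distributions is $c=k$. The same is true if the sources are required
to be conditionally independent given~$X$.
\end{thm}
\begin{IEEEproof}
By (M1) and (M2), each summand is at most $u(Y_1\cdots Y_k,W)$, so $c=k$ is valid.
Now take the variables of Lemma~\ref{lem:example}. Applying~\eqref{eq:lip} to each
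step of the chain, we find
\begin{equation*}
  u(Y_1\cdots Y_k,W)\le u(W,W)+\sum_{j=0}^{m-1}MI(X:V_j|V_{j+1})\le\delta .
\end{equation*}
On the other hand, the identity axiom and~\eqref{eq:lip} give
\begin{equation*}
  H(U_i)=u(U_i,U_i')\le u(Y_i,Z_i)+H(U_i|Y_i)+MI(X:Z_i|U_i').
\end{equation*}
By~\eqref{eq:gap}, $u(Y_i,Z_i)\ge(1-\varepsilon)\delta$ for every~$i$. Hence
$c\ge(1-\varepsilon)k$, and $\varepsilon$ was arbitrary.
\end{IEEEproof}

\subsection{Arbitrary measures}

To refute (S) we can dispense with monotonicity. The reason is that (S) controls the
effect of handing a variable from one source to the other. With secret
sharing~\cite{ISN}, such a transfer can inform one source without taking any
information from the other. The use of secret sharing to test information
decompositions goes back to~\cite{Rauh}.

\begin{thm}\label{thm:main}
No measure satisfies both \textup{(P)} and \textup{(S)}. Under \textup{(P)}, the left
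side of \textup{(S)} exceeds the right side by arbitrarily large amounts. In
particular, this holds under \textup{(M3)}, and it holds under \textup{(M2)} and the
independent identity axiom.
\end{thm}
\begin{IEEEproof}
The last sentence follows from Lemma~\ref{lem:P}. Suppose that (P) and (S) hold.
Take the variables of Lemma~\ref{lem:example} with $k=2$ and $\varepsilon=1/4$, put
$W'=W$, and form the list
\begin{equation*}
  Y_1,\;Y_2,\;W,\;W',\;V_1,\dots,V_m,\;U_1,\;U_1',\;U_2,\;U_2' .
\end{equation*}
The entries $W$, $W'$, $V_m$ count as distinct, although they are the same random
variable. Identify the state space of each entry with a cyclic group, and write the
entry as a sum of three \emph{shares}, two of which are drawn uniformly and
independently of everything else.

For a set $\mathcal A$ of shares, let $K$ be the set of entries with all three
shares in $\mathcal A$, and let $K'$ be the set of entries with all three shares in
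the complement $\mathcal A^c$. We call $(K,K')$ the \emph{type} of~$\mathcal A$. As
a random variable, $\mathcal A$ is a relabeling of $K$ together with a variable that
is independent of $X$ and the whole list. The same holds for $\mathcal A^c$
and~$K'$. Put
\begin{equation*}
  g(\mathcal A)=u(\mathcal A,\mathcal A^c),\qquad
  \Delta(\mathcal A)=h(\mathcal A)-h(\mathcal A^c)=h(K)-h(K').
\end{equation*}
By (S), the non-negative set function $g$ is superadditive on disjoint sets, and so
it is increasing. By~\eqref{eq:cons},
$g(\mathcal A)=\Delta(\mathcal A)+g(\mathcal A^c)$. Therefore
\begin{equation}\label{eq:g}
  0\le g(\mathcal B)-g(\mathcal A)\le\Delta(\mathcal B)-\Delta(\mathcal A)
  \qquad\text{for }\mathcal A\subseteq\mathcal B .
\end{equation}

The six non-empty proper subsets of a three-element set are connected under
inclusion. Hence any two sets of the same type are joined by a sequence of sets of
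that type in which neighbors are nested. Since $\Delta$ depends only on the type,
\eqref{eq:g} shows that $g$ does, too. We may thus write
$g(\mathcal A)=\hat u(K,K')$. The function $\hat u$ is defined on all pairs of
disjoint sets of entries, and it has three properties.
\begin{enumerate}
\item By~\eqref{eq:g}, it satisfies~\eqref{eq:four} whenever the terms are defined.
Hence it satisfies~\eqref{eq:lip} whenever $A\cup A'$ is disjoint from $B\cup B'$.
\item For disjoint $K_1,K_2,K_3$ we have
$\hat u(K_1,K_2K_3)+\hat u(K_2,K_1K_3)\le\hat u(K_1K_2,K_3)$. To see this, give the
$j$th of three sources all shares of $K_j$ and the $j$th share of each entry outside
$K_1\cup K_2\cup K_3$, and apply~(S).
\item By (P), $\hat u(U_i,U_i')=H(U_i)$.
\end{enumerate}
Since $V_m$, $W$ and $W'$ are the same random variable, 1) gives
\begin{equation*}
  \hat u(V_m,W'W)=\hat u(V_m,W)=\hat u(V_mW',W)=\hat u(W',W)=\hat u(W',V_mW).
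\end{equation*}
By 2), the sum of the first and last terms is at most the middle one. Thus
$\hat u(V_m,W)=0$. The two estimates in the proof of Theorem~\ref{thm:factor} now
apply to $\hat u$, with $V_0$ read as the set $\{Y_1,Y_2\}$. Together with 2) they
give the contradiction
\begin{equation*}
  \tfrac32\delta\le\hat u(Y_1,Y_2W)+\hat u(Y_2,Y_1W)\le\hat u(Y_1Y_2,W)\le\delta .
\end{equation*}

Finally, suppose only that (S) holds up to an additive constant $c\ge0$. Written in
terms of $g$, the argument above adds up finitely many linear relations, among them
some number $L$ of instances of~(S), counted with multiplicity. Take $\ell$
independent copies of the whole system, and replace each variable, including each
share, by the tuple of its copies. All mutual informations are multiplied by $\ell$,
and (P) still applies. The same sum of relations now gives
$\frac32\ell\delta\le\ell\delta+Lc$, which is false for large~$\ell$.
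\end{IEEEproof}

\subsection{The role of the assumptions}

Can Theorem~\ref{thm:main} be improved further? The following examples show what
happens when its assumptions are weakened.

Without (P), we may take $SI=\min\{h(Y),h(Z)\}$. This measure satisfies (M1)
and~(M2). It satisfies (S) as well, because at most one term on the left is
positive.

It is not possible to replace (P) by the plain identity axiom. Let $SI=MI(Y:Z)$ if
both sources are functions of $X$, and let $SI=\min\{h(Y),h(Z)\}$ otherwise. This
measure satisfies the identity axiom. The three terms of (S) always fall under the
same case, and in the first case (S) reads $H(Y|ZW)+H(Z|YW)\le H(YZ|W)$. So (S)
holds.

The symmetry of $SI$ is needed, too. Let $UI$ be the intrinsic
information~\cite{MW}, that is, the infimum of $MI(X:Y|\bar Z)$ over all outputs
$\bar Z$ of a channel with input~$Z$. In the situation of (P) it equals $H(U)$, as
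required. Inequality (S) follows from
$MI(X:YZ|\bar W)=MI(X:Y|\bar W)+MI(X:Z|Y\bar W)$.

\section{The non-negative part of the partial information lattice}
\label{sec:lattice}

We recall the framework of~\cite{WB}. A \emph{redundancy function} assigns a number
$I_\cap(X:A_1;\dots;A_k)$ to the joint distribution of a target and any finite
family of sources. We require invariance under relabeling and the Williams--Beer
axioms:
\begin{itemize}
\item The order of $A_1,\dots,A_k$ does not matter.
\item $I_\cap(X:A)=MI(X:A)$.
\item Adding an argument $A_{k+1}$ does not increase $I_\cap$, and it leaves
$I_\cap$ unchanged if some $A_i$, $i\le k$, is a function of~$A_{k+1}$.
\end{itemize}
The last condition is the usual one for subsets, since in that case $A_{k+1}$ is a
relabeling of $(A_i,A_{k+1})$. We omit $X$ from the notation. The axioms imply that
replacing an argument by a function of it does not increase $I_\cap$: add the
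function as a new argument and then remove the old one. In particular $I_\cap\ge0$,
and the bivariate part of $I_\cap$ is a measure that satisfies~(M1).

For sources $Y_1,\dots,Y_n$, we identify a set of indices with the corresponding
tuple of sources. The PI lattice consists of the non-empty antichains of non-empty
subsets of $\{1,\dots,n\}$. We say that an antichain \emph{reaches} a set if that set
contains one of its members. The partial information terms $I_\partial(\beta)$ are
determined by the condition that $I_\cap(A_1;\dots;A_k)$ is the sum of
$I_\partial(\beta)$ over all $\beta$ that reach every~$A_i$.

Thus $u(A,B)$ is the sum over the antichains that reach $A$ but not~$B$. If all terms
are non-negative for $n=3$, then (M2) and (S) follow by comparing the ranges of
summation. So Theorem~\ref{thm:main} implies, for redundancy functions, the result
of~\cite{RBOJ} that the identity axiom forces some term to be negative. We now
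determine which terms these are. Call an antichain \emph{elementary} if it consists
only of singletons, or of a single two-element set. There are $2^n-1+\binom n2$
elementary antichains.

\begin{thm}\label{thm:atoms}
\begin{enumerate}
\item Let $I_\cap$ be a redundancy function whose bivariate part
satisfies~\textup{(P)}. If $\alpha$ is not elementary, then $I_\partial(\alpha)$ is
unbounded below as the distribution varies.
\item There is a redundancy function with bivariate part $\TSI$ such that
$I_\partial(\alpha)\ge0$ for all $n$, all elementary $\alpha$ and all distributions.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $B_1,\dots,B_r$ be the maximal sets that $\alpha$ does not reach. Then $\alpha$
is the only antichain that reaches all members of $\alpha$ and none of the~$B_j$. By
inclusion-exclusion,
\begin{equation}\label{eq:moebius}
  I_\partial(\alpha)=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}\,
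  I_\cap\bigl(\alpha;(B_j)_{j\in J}\bigr).
\end{equation}
We have $r=1$ if and only if $\alpha$ consists of singletons. If $r=2$, let
$D_1=B_1\setminus B_2$ and $D_2=B_2\setminus B_1$, and let $C$ be the complement of
$B_1\cup B_2$. Then $D_1$ and $D_2$ are non-empty, and $\alpha$ consists of the
singletons in $C$ and the pairs with one element in each of $D_1$ and~$D_2$. In this
case $\alpha$ is elementary if and only if $C=\emptyset$ and $|D_1|=|D_2|=1$.

\emph{Statement 1) for $r\ge3$.} Here we move the XOR example of~\cite{RBOJ} to the
position $\alpha$ by secret sharing. Let $X=(x_1,x_2)$ consist of two independent
uniform strings of $\ell$ bits, and let $x_3=x_1\oplus x_2$. For $j\le3$, write $x_j$
as a sum of random shares, one for each element of~$B_j$. In the same way, share $X$
among the elements of each member of~$\alpha$. Use independent randomness for all
these sharings, and let $Y_i$ consist of all shares given to~$i$.

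Every member of $\alpha$ determines~$X$. For $j\le3$, the source $B_j$ is a
relabeling of $x_j$ together with a variable independent of~$X$. For $j>3$, it is
independent of~$X$. Hence the redundancy in~\eqref{eq:moebius} is $2\ell$ bits for
$J=\emptyset$. It is $\ell$ bits for $J=\{j\}$ with $j\le3$, because $h(B_j)$ is
$\ell$ bits and $x_j$ is a function of every argument. All other redundancies
vanish, either because $h(B_j)=0$ or by~(P). Thus $I_\partial(\alpha)=-\ell$ bits.

\emph{Statement 1) for $r=2$.} Let $X,Y,Z,W$ be arbitrary, and put
\begin{equation*}
  F(Y,Z,W)=u(YZ,W)-u(YZ,YW)-u(Y,ZW).
\end{equation*}
We construct sources with $I_\partial(\alpha)\le F(Y,Z,W)$. The sources in
$B_1\cap B_2$ are taken to be constant. If $C\ne\emptyset$, let those in $C$, $D_1$
and $D_2$ be equal to $YZ$, $Y$ and $W$, respectively. Then \eqref{eq:moebius}
and~(M1) give
\begin{align*}
  I_\partial(\alpha)&=I_\cap(YZ;YW)-h(Y)-I_\cap(YZ;W)+I_\cap(Y;W)\\
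  &=u(YZ,W)-u(YZ,YW)-u(Y,W)\le F(Y,Z,W).
\end{align*}
If $C=\emptyset$, we may assume $|D_2|\ge2$. Let the sources in $D_1$ be equal to
$Y$, one source in $D_2$ equal to $Z$, and the other sources in $D_2$ equal to~$W$.
Since $I_\cap(YZ;YW;ZW)\ge I_\cap(YZ;W)$, we obtain
\begin{equation*}
  I_\partial(\alpha)=I_\cap(YZ;YW)-h(Y)-I_\cap(YZ;YW;ZW)+I_\cap(Y;ZW)\le F(Y,Z,W).
\end{equation*}
It remains to see that $F$ is unbounded below. As $u(YZ,YZW)=0$, we have
$F(Z,Y,YW)=u(YZ,YW)-u(Z,YW)$, and so
\begin{equation*}
  F(Y,Z,W)+F(Z,Y,YW)=u(YZ,W)-u(Y,ZW)-u(Z,YW).
\end{equation*}
The right side is unbounded below by Theorem~\ref{thm:main}.

\emph{Statement 2).} Put $I_\cap(A_1;\dots;A_k)=\min_{i,j}\TSI(X:A_i;A_j)$, where
$i=j$ is allowed. The function $\TSI$ is increasing in each source
\cite[Lemma~4]{RBOJ}, and $\TSI(X:A;B)\le h(A)=\TSI(X:A;A)$. Hence $I_\cap$ is a
redundancy function with bivariate part~$\TSI$. If $r=1$, then~\eqref{eq:moebius} is
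non-negative by the third axiom. If $\alpha=\{A\}$ with $|A|=2$,
then~\eqref{eq:moebius} becomes
\begin{equation*}
  I_\partial(\alpha)=\min\bigl\{u(A,B_1),\;u(A,B_2),\;
  u(B_1,A)+u(A,B_2)-u(B_1,B_2)\bigr\}.
\end{equation*}
This is non-negative by the triangle inequality
$\TUI(X:Y\setminus Z)\le\TUI(X:Y\setminus W)+\TUI(X:W\setminus Z)$, which holds for
all finite variables \cite[Proposition~2]{RBaOJ}.
\end{IEEEproof}

\section{Conclusions}

We have seen that the conflict found in~\cite{RBOJ} does not depend on the PI
lattice. Under (M2), the identity axiom already contradicts a single inequality
among bivariate unique informations. Hence no choice of multivariate terms can
represent, for such a measure, the two quantities on the left of (S) as disjoint
non-negative parts of the one on the right. Within the PI lattice, and under (P),
the terms that can be kept non-negative are all $4$ terms for two sources, $10$ of
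$18$ for three, $21$ of $166$ for four and $41$ of $7579$ for five. Different terms
may need different distributions to become negative.

In~\cite{RBOJ}, inequality (S) was proposed as a way to prove the conjecture that the
unique informations of the individual sources sum to at most the total mutual
information. This conjecture is true, and it does not need~(S). By (M1) and the chain
rule,
\begin{equation*}
  \sum_{i=1}^k\TUI\bigl(X:Y_i\setminus(Y_j)_{j\ne i}\bigr)
  \le\sum_{i=1}^kMI(X:Y_i|Y_1,\dots,Y_{i-1})=MI(X:(Y_1,\dots,Y_k)).
\end{equation*}

The examples behind Theorems~\ref{thm:factor} and~\ref{thm:main} have large state
spaces, and the violation is small compared with the entropy of the target. We do not
know the smallest target on which (P) and (S) conflict, nor how large a fraction of
$H(X)$ the violation must reach for every measure that satisfies~(P).

\end{document}
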